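\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bz}{\boldsymbol{0}}
\newcommand{\tp}{^{\mathrm{T}}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Short Proof for Sliding Mode Control of Rest-to-Rest Attitude Maneuvers without Unwinding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a short proof is given for the unwinding-free property of the sliding mode attitude control law of Dong, Wu, and Zhang. First, the motion on the sliding surface is reduced to a scalar equation. Then, the reaching phase is settled by one nondecreasing function. For rest-to-rest maneuvers about a fixed Euler axis, which is the original setting, all the original conclusions are recovered unless the spacecraft never moves, in which case convergence is false. The same proof applies to a moving axis if the constant gain strictly exceeds the disturbance bound and the initial angle is not $\pi$. It then gives finite-time reaching and convergence to the nearer equilibrium for every inertia matrix, and a monotone rotation angle for every diagonal one. Examples show that these restrictions cannot simply be dropped.
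\end{abstract}

\section{Introduction}

An attitude controller may turn a spacecraft through more than half a revolution although a shorter rotation leads to the same orientation. This behavior is known as unwinding, and its topological origin was explained in~\cite{bhat}. In terms of Modified Rodrigues Parameters (MRPs), it occurs when the rotation angle is driven to $0$ from an initial value nearer to $2\pi$.

A sliding mode law in MRPs was designed in~\cite{crassidis}. In~\cite{dong}, Dong, Wu, and Zhang placed a hyperbolic sine in the switching function, so that both $0$ and $2\pi$ attract, and added a dynamic parameter to the switching gain. Their main result~\cite[Theorem~4]{dong} states that the sliding surface is reached in finite time with no unwinding on the way. It is complemented by~\cite[Theorem~3]{dong}, which treats the motion on the surface. A quaternion counterpart was given in~\cite{dongq}, and MRP designs with a boundary layer were studied in~\cite{dongtwo,dongmrp}. For other control laws, a potential function was used in~\cite{guan} to exclude unwinding off the surface, and a barrier on the sliding variable was used in~\cite{barman} to preserve attitude constraints.

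The proof in~\cite{dong} applies a finite-time stability lemma, integrates a Lyapunov inequality, projects the result onto the Euler axis, and then distinguishes four sign cases. A second Lyapunov function is used on the surface. The preprint of~\cite{dongq} follows the same route. These are the two proofs with which the present one is compared; the papers~\cite{dongtwo,dongmrp,guan} are described here from their abstracts. Both proofs are set in a model with a fixed Euler axis, and both use a matrix inequality that can fail for a nondiagonal inertia matrix (Section~\ref{nondiag}).

In this paper, the reaching phase is handled by a single observation. The angular speed prescribed by the sliding surface, minus a norm of the switching function, starts at zero and never decreases. Hence the prescribed speed cannot vanish before the surface is reached. When the norm is the Euclidean one, the same difference bounds from below the rate at which the rotation angle moves the short way. On the surface, only the sign of a scalar vector field is needed. This proves both results of~\cite{dong} for every nonconstant fixed-axis motion, over the whole original range of gains. If the constant gain strictly exceeds the disturbance bound and the initial angle is not $\pi$, the fixed axis is needed only for monotonicity of the angle, and there it may be replaced by a diagonal inertia matrix.

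The control law, and the idea of offsetting changes in the prescribed speed by a dynamic gain, are due to~\cite{dong,dongq}. Radial motion of the MRP vector on a sliding surface appears in~\cite{crassidis}, and weighting a sliding variable by the inertia matrix is standard~\cite{slotine}.

In what follows, vectors are bold, $\Vert\cdot\Vert$ is the Euclidean norm, $I_3$ is the identity matrix, and $\boldsymbol{x}^{\times}$ is the matrix of $\boldsymbol{y}\mapsto\boldsymbol{x}\times\boldsymbol{y}$. The function $\sgn$ acts componentwise. Differential relations are understood almost everywhere.

\section{Mathematical model}

\subsection{Attitude error kinematics and dynamics}

Let $\bsig$ be the MRP attitude error and $\bom$ the angular velocity error. For a constant desired attitude, they satisfy
\begin{equation}
\dot{\bsig}=M(\bsig)\bom,\qquad
J\dot{\bom}=-\bom^{\times}J\bom+\bu+\bd, \label{model}
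\end{equation}
where
\begin{equation*}
M(\bsig)=\tfrac14\left[(1-\Vert\bsig\Vert^2)I_3+2\bsig^{\times}+2\bsig\bsig\tp\right].
\end{equation*}
The inertia matrix $J$ is symmetric positive definite, with largest eigenvalue $\Lambda=1/\lambda_{\min}(J^{-1})$. The control torque is $\bu$, and the disturbance $\bd$ is measurable with $\Vert\bd(t)\Vert\le\bar d$. The maneuver starts from rest, so that $\bom(0)=\bz$, and $\bsig(0)\ne\bz$.

As in~\cite{dong}, let
\begin{equation*}
\be=\frac{\bsig(0)}{\Vert\bsig(0)\Vert},\qquad \theta=4\arctan\be\tp\bsig .
\end{equation*}
For $\bsig\ne\bz$, the current Euler axis and rotation angle are
\begin{equation*}
\bn=\frac{\bsig}{\Vert\bsig\Vert},\qquad \phi=4\arctan\Vert\bsig\Vert .
\end{equation*}
A motion is said to have a \emph{fixed axis} if $\bn\equiv\be$, in which case $\phi\equiv\theta$. This is assumed throughout~\cite{dong}; see equations (8)--(10) there. Here it is assumed only where stated.

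\subsection{Unwinding phenomenon}

The angles $0$ and $2\pi$ both describe the desired attitude. For $\theta(0)\ne\pi$, put
\begin{equation*}
\epsilon=\sgn(\theta(0)-\pi),\qquad \theta^{*}=(1+\epsilon)\pi,
\end{equation*}
so that $\theta^{*}$ is the nearer of the two. The criterion used in~\cite{dong} for the absence of unwinding is that the rotation angle never moves away from $\theta^{*}$, that is, $\epsilon\dot\phi\ge0$.

\subsection{Control objective}

The objective is to obtain, without unwinding,
\begin{equation}
\lim_{t\to\infty}\theta=\lim_{t\to\infty}\phi=\theta^{*},\qquad
\lim_{t\to\infty}\bom=\bz. \label{aim}
\end{equation}

\section{Controller analysis}

A kinematic lemma is recorded in subsection~\ref{sublemma}. The sliding phase is treated in subsection~\ref{subsurface}, and the reaching phase in subsection~\ref{sublaw}.

\subsection{A lemma}\label{sublemma}

The following facts are standard~\cite{schaub}.

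\begin{lemma}\label{kin}
For $\bsig\ne\bz$, there hold
\begin{equation}
M\bsig=M\tp\bsig=\tfrac14(1+\Vert\bsig\Vert^2)\bsig,\qquad
\dot\phi=\bn\tp\bom. \label{radial}
\end{equation}
If the axis is fixed, then $\bom=\dot\theta\be$.
\end{lemma}

\begin{IEEEproof}
The first relation follows from $\bsig^{\times}\bsig=\bz$. It gives $\dot\phi=4\bn\tp M\bom/(1+\Vert\bsig\Vert^2)=\bn\tp\bom$. For a fixed axis, differentiating $\bsig=\be\tan(\theta/4)$ gives $M\bom=M(\dot\theta\be)$, and $M$ is invertible because $M\tp M=\frac1{16}(1+\Vert\bsig\Vert^2)^2I_3$.
\end{IEEEproof}

\subsection{Switching function}\label{subsurface}

For $\alpha>0$, the switching function of~\cite{dong} is
\begin{equation}
\bs=\bom-\alpha\rho\bsig=\bom-\alpha h\bn, \label{s}
\end{equation}
where
\begin{equation*}
\rho=\frac{\sinh g}{1+\Vert\bsig\Vert^2},\qquad
g=\frac{\theta-\pi}{4},\qquad h=\rho\Vert\bsig\Vert .
\end{equation*}
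Thus, $\alpha|h|$ is the angular speed prescribed by the surface $\bs=\bz$. The function $h$ has the sign of $\theta-\pi$. Since $g$ is bounded,
\begin{equation}
h\to0\quad\text{as }\Vert\bsig\Vert\to0\text{ or }\Vert\bsig\Vert\to\infty. \label{ends}
\end{equation}

\begin{theorem}\label{sliding}
Let a motion of~(\ref{model}) lie on $\bs=\bz$ from a time $T$ on, with $\bsig(T)\ne\bz$ and $\theta(T)\ne\pi$. Then $\bsig$ reaches neither zero nor infinity in finite time, and the following conclusions hold.

(i) The angles $\theta$ and $\phi$ converge monotonically to $0$ if $\theta(T)<\pi$, and to $2\pi$ if $\theta(T)>\pi$.

(ii) The angular velocity $\bom$ converges to $\bz$.
\end{theorem}

\begin{IEEEproof}
On the surface, (\ref{model}) and~(\ref{radial}) give
\begin{equation}
\dot{\bsig}=\tfrac{\alpha}{4}(\sinh g)\,\bsig. \label{ray}
\end{equation}
The coefficient is bounded, which proves the first assertion. The scalar $x=\be\tp\bsig=\tan(\theta/4)$ satisfies
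\begin{equation*}
\dot x=\tfrac{\alpha}{4}\,x\sinh\left(\arctan x-\tfrac{\pi}{4}\right).
\end{equation*}
The right side is negative on $(0,1)$ and positive outside $[0,1]$. Hence $x$ tends monotonically to $0$ if $x(T)<1$, and to $\infty$ if $x(T)>1$. Accordingly, $g$ keeps its sign and tends to $-\pi/4$ or $\pi/4$. By~(\ref{ray}), $\Vert\bsig\Vert$ decreases to $0$ or increases to $\infty$, respectively. This proves (i), and (ii) follows from $\Vert\bom\Vert=\alpha|h|$ and~(\ref{ends}).
\end{IEEEproof}

\subsection{Unwinding-free sliding mode control law}\label{sublaw}

The control law of~\cite{dong} is
\begin{equation}
\bu=\bom^{\times}J\bom+\alpha J\frac{\mathrm{d}(\rho\bsig)}{\mathrm{d}t}-(\gamma_1+\gamma_2)\sgn(\bs), \label{law}
\end{equation}
with
\begin{equation}
\eta:=\gamma_1-\bar d\ge0,\qquad \gamma_2=\alpha\Lambda|\dot h|. \label{gains}
\end{equation}
The derivatives are evaluated with $\dot{\bsig}=M\bom$, so they are continuous functions of the state on the domain $\bsig\ne\bz$. The closed loop satisfies
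\begin{equation}
J\dot{\bs}=-(\gamma_1+\gamma_2)\sgn(\bs)+\bd. \label{loop}
\end{equation}

As usual, solutions are locally absolutely continuous, and $\sgn(0)$ may take any value in $[-1,1]$. The right side of the resulting inclusion is locally bounded, measurable in time, upper semicontinuous in the state, and has nonempty compact convex values. Therefore, solutions exist locally, and a solution that stays in a compact subset of the domain over a bounded time interval can be continued~\cite[\S7]{filippov}.

Fix any maximal solution. If $\theta(0)\ne\pi$, then $\bs(0)=-\alpha h(0)\be\ne\bz$. Let $[0,T)$ be the largest interval on which the solution is defined and $\bs\ne\bz$.

\begin{theorem}\label{reaching}
Consider~(\ref{model}) under~(\ref{law}) and~(\ref{gains}), with $\bom(0)=\bz$ and $\theta(0)\in(0,2\pi)\setminus\{\pi\}$. The following conclusions hold.

(i) Suppose that $\eta>0$, or that the motion has a fixed axis and is not constant. Then $T<\infty$, $\epsilon(\theta(T)-\pi)>0$, and $\bs=\bz$ for all $t\ge T$. If $\eta>0$, then $T\le\alpha\Lambda|h(0)|/\eta$.

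(ii) On $[0,T)$, there holds $\epsilon(\theta-\pi)>0$. If the axis is fixed or $J$ is diagonal, then also $\epsilon\dot\phi\ge\eta t/\Lambda\ge0$ there, so that no unwinding occurs.
\end{theorem}

\begin{IEEEproof}
Define
\begin{equation*}
N=\begin{cases}
\Vert\bs\Vert,&\text{if $J$ is diagonal},\\
\sqrt{\bs\tp J\bs/\be\tp J\be},&\text{otherwise}.
\end{cases}
\end{equation*}
In both cases, $N=\Vert\bs\Vert$ whenever $\bs$ is parallel to $\be$. By~(\ref{loop}),
\begin{equation}
s_i(J\dot{\bs})_i\le-(\eta+\gamma_2)|s_i|,\qquad i=1,2,3. \label{comp}
\end{equation}
If $J$ is diagonal, divide~(\ref{comp}) by $J_{ii}\le\Lambda$ and sum. Otherwise, sum directly, and note that $\dot N$ equals $\bs\tp J\dot{\bs}$ divided by $\sqrt{(\be\tp J\be)(\bs\tp J\bs)}\le\Lambda\Vert\bs\Vert$. Since $\sum_i|s_i|\ge\Vert\bs\Vert$, either way gives, on $[0,T)$,
\begin{equation}
\dot N\le-\frac{\eta+\gamma_2}{\Lambda}=-\frac{\eta}{\Lambda}-\alpha|\dot h|. \label{dotN}
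\end{equation}
As $N(0)=\alpha|h(0)|$, the function $V=\alpha|h|-N$ satisfies
\begin{equation}
V(0)=0,\qquad \dot V\ge\eta/\Lambda\ge0. \label{key}
\end{equation}

First, (ii) is proven. By~(\ref{key}), $\alpha|h|\ge N>0$ on $[0,T)$. Hence $h$, and with it $\theta-\pi$, keeps the sign $\epsilon$. If the axis is fixed or $J$ is diagonal, then $N=\Vert\bs\Vert$, and Lemma~\ref{kin} and~(\ref{s}) yield
\begin{equation*}
\epsilon\dot\phi=\alpha|h|+\epsilon\bn\tp\bs\ge V\ge\eta t/\Lambda .
\end{equation*}

Next, (i) is proven for $\eta>0$. The bound on $T$ follows from~(\ref{dotN}) and $N>0$. Take $t_0\in(0,T)$. By~(\ref{key}),
\begin{equation}
\alpha|h|\ge V\ge V(t_0)>0\quad\text{on }[t_0,T). \label{gap}
\end{equation}
By~(\ref{ends}), $\bsig$ stays away from zero and infinity, and $\bs$ is bounded by~(\ref{dotN}). The solution therefore continues past $T$, so $\bs(T)=\bz$, and $\epsilon h(T)>0$ by~(\ref{gap}). Since $\bs\tp J\bs$ is nonincreasing by~(\ref{comp}), $\bs$ remains zero. By Theorem~\ref{sliding}, the solution exists for all time.

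Finally, let $\eta=0$ and let the axis be fixed. Then $\bs=(\dot\theta-\alpha h)\be$, and the scalar factor keeps its initial sign $-\epsilon$ on $[0,T)$. Thus, $V=\epsilon\dot\theta$. If $V\equiv0$, the state is constant on $[0,T)$, which forces $T=\infty$ and is the excluded case. Otherwise, (\ref{gap}) holds for some $t_0$, and $T<\infty$ because $\theta$ is bounded. The argument after~(\ref{gap}) then applies unchanged.
\end{IEEEproof}

Applying Theorem~\ref{sliding} at the time $T$ describes the whole maneuver.

\begin{corollary}\label{whole}
Under the hypotheses of Theorem~\ref{reaching}(i), the objective~(\ref{aim}) is attained, and $\theta$ never equals $\pi$. If the axis is fixed or $J$ is diagonal, then $\phi$ is monotone on $[0,\infty)$. For a fixed axis, the total rotation is
\begin{equation*}
\int_0^\infty\Vert\bom\Vert\,\mathrm{d}t=|\theta^{*}-\theta(0)|<\pi .
\end{equation*}
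\end{corollary}

\begin{remark}
In the fixed-axis setting of~\cite{dong}, only constant motions are left out above. These include the case $\theta(0)=\pi$ (Section~\ref{still}). Along a constant motion $\gamma_2\equiv0$, whereas $\gamma_2$ is described in~\cite{dong} as positive-valued. If that description is read as a hypothesis for $t>0$, then Theorems~3 and~4 of~\cite{dong} follow with no exception. Like those theorems, the present results concern the law~(\ref{law}) itself, without the boundary layers suggested in~\cite[Remark~1]{dong}.
\end{remark}

\section{Examples}

The following examples explain the hypotheses and are not used in the proofs. If $\theta(0)<\pi$, then $\bs(0)$ is a positive multiple of $\be$. Since $\bom(0)=\bz$, the initial torque is
\begin{equation}
\bu(0)=-\gamma_1\sgn(\be). \label{u0}
\end{equation}

\subsection{Constant motions}\label{still}

If $\theta(0)=\pi$, then $\bs(0)=\bz$, and $\bs$ remains zero by~(\ref{comp}). The initial attitude is an equilibrium of~(\ref{ray}), so the spacecraft never moves.

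If $\eta=0$, take $\theta(0)<\pi$, $\be=[1\ 0\ 0]\tp$, and $\bd\equiv\gamma_1\be$. By~(\ref{u0}), the torque can cancel the disturbance exactly, so the initial state is a constant solution with $\bs\ne\bz$. Thus, the condition $\gamma_1\ge\bar d$ alone does not imply reaching, and the exception in Theorem~\ref{reaching}(i) is necessary.

\subsection{A moving axis with diagonal inertia}

Scenario~A of~\cite{dong} has $J=\mathrm{diag}(114,86,87)$, $\gamma_1=30$, $\bsig(0)=[0.1\ \ 0.2\ \ {-0.3}]\tp$, $\bd(0)=[0\ \ 0\ \ {-0.01}]\tp$, and $\bar d<0.02$. Under the law~(\ref{law}), relation~(\ref{u0}) gives
\begin{equation*}
\dot{\bom}(0)=\left[-\tfrac{30}{114}\ \ {-\tfrac{30}{86}}\ \ \tfrac{29.99}{87}\right]\tp,
\end{equation*}
which is not parallel to $\be$. By Lemma~\ref{kin}, the axis is not fixed. Corollary~\ref{whole} still shows that $\phi$ decreases to $0$, because $J$ is diagonal and $\eta>0$.

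\subsection{A moving axis with nondiagonal inertia}\label{nondiag}

Let $\ba=[1\ \ {-1}\ \ {-1}]\tp$ and $J=(I_3+4\ba\ba\tp)^{-1}$. The principal moments $1,1,1/13$ satisfy the triangle inequalities of a rigid body. Take $\be=[4\ 1\ 1]\tp/\sqrt{18}$, $\theta(0)<\pi$, $\bd\equiv\bz$, $\bar d=0$, and $\gamma_1>0$. Then $J^{-1}\sgn(\be)=[-3\ \ 5\ \ 5]\tp$, and~(\ref{radial}) and~(\ref{u0}) give
\begin{equation*}
\dot\phi(0)=0,\qquad
\ddot\phi(0)=-\gamma_1\be\tp J^{-1}\sgn(\be)=\frac{2\gamma_1}{\sqrt{18}}>0 .
\end{equation*}
The angle first increases, although it converges to $0$ by Corollary~\ref{whole}. Hence monotonicity can fail when the axis moves and $J$ is not diagonal. The same data, with $\bs=\be$, violate the inequality $\bs\tp J^{-1}\sgn(\bs)\ge\lambda_{\min}(J^{-1})\Vert\bs\Vert$ used in~\cite[eq.~(37)]{dong}. This is why $N$ is weighted by $J$ in the proof of Theorem~\ref{reaching}.

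\section{Conclusion}

In this paper, the reaching and unwinding-free properties of the law of~\cite{dong} are derived from the monotonicity of $\alpha|h|-N$ and from a scalar equation on the sliding surface. Every nonconstant fixed-axis maneuver from rest is covered. When $\gamma_1>\bar d$ and $\theta(0)\ne\pi$, the same argument gives an explicit bound on the reaching time and convergence to the nearer equilibrium without a fixed axis. The rotation angle is then monotone if the inertia matrix is diagonal.

\end{document}
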